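# The price of adaptation in tests on many mixing-components

Claude

*Autonomous unpublished manuscript*

**Summary:** Two samples of size $n$ share known varying mixing-weights. We test whether their $M$ mixing-components coincide, against differences of unknown Besov smoothness $s$ in a compact interval of $(0,\infty)$. For fixed $M$ and well-conditioned weights, Autin and Pouet showed that ignorance of $s$ divides the sample size by $\sqrt{\ln\ln n}$. We determine this price, up to constants, for arbitrary full-rank weights and a possibly growing $M$. Let $N$ be the sample size effectively available for the least well determined component, and assume that $N\to\infty$ and $\ln M\le N^{o(1)}$. The adaptive rate is then the larger of $(N/\sqrt{\ln\ln N})^{-2s/(4s+1)}$ and the minimax rate for known $s$. We also construct two families of weights whose Gram matrices have the same eigenvalues, such that adaptation is free for one and not for the other.

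**Key words:** Adaptation, Besov spaces, minimax testing, mixture models, stochastic localization, U-statistics.

*Mathematics Subject Classification:* 62G10, 62G20, 62C20.

## 1 Introduction

Mixtures with varying mixing-weights describe populations in which the group of an individual is hidden, while the probability of each group is known (see Maiboroda [11]). Given two such samples, one may ask whether each of the $M$ groups has the same distribution in both.

Butucea and Tribouley [5] studied the case $M=1$. For fixed $M$, Autin and Pouet [1] obtained the minimax rate $n^{-2s/(4s+1)}$. In [2] they proved that $n$ must be replaced by $n/\sqrt{\ln\ln n}$ when $s$ ranges over an interval above $1/4$, as in the Gaussian model of Spokoiny [13]. Both papers bound from below the smallest eigenvalue of the Gram matrix $\Gamma$ of the weights. This eigenvalue is allowed to tend to zero in [3].

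A growing $M$ has been studied for independent Gaussian channels by Ingster and Lepski [8] and by Kotekal and Gao [10]. There, a union bound over the channels costs a factor $\sqrt{\ln M}$, and it can absorb a union bound over resolution levels. That argument relies on an explicit optimal test. It does not cover general mixing-weights, for which the estimators of the components are correlated and have unequal variances.

We determine how far the loss in [2] can be reduced. Put $N=n/\max_l(\Gamma^{-1})_{ll}$ and let $r_n(s)$ be the minimax rate for known $s$. If $N\to\infty$ and $\ln M\le N^{o(1)}$, the adaptive rate over a nondegenerate compact interval of $(0,\infty)$ is of order

$$
\max\Big\{r_n(s),\ \big(N/\sqrt{\ln\ln N}\big)^{-\frac{2s}{4s+1}}\Big\}. \tag{1.1}
$$

The constants depend neither on $M$ nor on the weights. Thus the cost of many components and the cost of unknown smoothness never multiply: only the larger one is paid.

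The proof has two steps. The first expresses both rates through the best chi-square lower bound. That such a bound is sharp up to constants is known for Gaussian shifts (Zheng and Wang [14], Corollary 3). Reverse hypercontractivity is used there, following Nagda and Wein, and it is used here too. Our model has unknown rough densities under the null hypothesis and calls for a different test.

The second step, which is the main new point, compares the two variational quantities (Proposition 4.3 and Lemma 6). It uses the Gaussian tilts of Eldan's stochastic localization [7]. Repeated reweighting to increase the mean of a law also appears in Barak, Kothari and Steurer [4].

Section 2 gives the set-up and Section 3 the test procedure. Section 4 contains the upper bound, the lower bound and the proof of (1.1). Examples are given in Section 5, and the technical lemmas in Section 6.

## 2 Set-up and testing problem

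We observe independent real random variables $Y_1,\dots,Y_n,Z_1,\dots,Z_n$. The densities of $Y_i$ and $Z_i$ are

$$
f_i=\sum_{l=1}^M\omega_l(i)p_l,\qquad g_i=\sum_{l=1}^M\omega_l(i)q_l .
$$

The weights are known and nonnegative, with $\sum_l\omega_l(i)=1$. Both $M$ and the weights may depend on $n$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean products and norms, and $[V]_d$ for the $L_d$-norm of a random variable $V$.

**Definition 2.1.** *Let $\Omega$ be the $n\times M$ matrix of weights and suppose that $\Gamma=\Omega^\top\Omega/n$ is invertible. Let $b_1,\dots,b_M$ be the columns of $\Omega(\Omega^\top\Omega)^{-1}$, and put*

$$
N=\frac1{\max_l|b_l|^2}=\frac n{\max_l(\Gamma^{-1})_{ll}}.
$$

The vectors $nb_l$ are the inverse mixing-weights of [2].

**Assumption 1.** *$\Gamma$ is invertible, $N\to\infty$, and $\ln M=o(N^\delta)$ for every $\delta>0$.*

If $K$ is the smallest eigenvalue of $\Gamma$, then $N\ge nK$. Since $M\le n$, the assumption holds for every $M$ as soon as $nK$ grows like a positive power of $n$.

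Fix an orthonormal wavelet basis with $\phi,\psi$ bounded and compactly supported and $\int\psi=0$. Let $P_j$ be the projection onto the closed span of $(\phi_{jk})_{k\in\mathbb Z}$. As in [2], the ball $\mathcal B^s_{2,\infty}(R)$ consists of the $f\in\mathbb L_2$ such that $\|f-P_jf\|_2\le R2^{-js}$ for all $j\ge0$. All the densities $p_l,q_l$ have $\mathbb L_2$-norm and $\mathbb L_\infty$-norm at most $R$. With $\nabla_l=p_l-q_l$, the hypotheses are

$$
\Theta_0=\{\forall l,\ \nabla_l=0\},\qquad
\Theta_1(C,v,s)=\Big\{\forall l,\ \nabla_l\in\mathcal B^s_{2,\infty}(R);\ \max_l\|\nabla_l\|_2\ge Cv^{-\frac{2s}{4s+1}}\Big\}.
$$

Fix $0<s_\star<s^\star$. Unless stated otherwise, the positive constants $c,C$ depend only on $R,s_\star,s^\star$ and the basis.

**Definition 2.2.** *For a nonempty set $\mathcal S\subset[s_\star,s^\star]$ and a possibly randomized test $\Delta$, put*

$$
\mathcal R(\Delta;C,v,\mathcal S)=\sup_{\Theta_0}\mathbb P(\Delta=1)+\sup_{s\in\mathcal S}\ \sup_{\Theta_1(C,v,s)}\mathbb P(\Delta=0).
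$$

*A sequence $v_n$ is an effective size for $\mathcal S$ if, for every $\gamma\in(0,1)$, there are $c_\gamma,C_\gamma>0$ such that*

$$
\limsup_n\inf_\Delta\mathcal R(\Delta;C_\gamma,v_n,\mathcal S)\le\gamma,\qquad
\liminf_n\inf_\Delta\mathcal R(\Delta;c_\gamma,v_n,\mathcal S)\ge1-\gamma.
$$

Effective sizes are unique up to bounded factors. The *price of adaptation* is the effective size for a singleton divided by the one for $[s_\star,s^\star]$.

On the column space $E$ of $\Omega$ we use the norm $\|z\|_\Omega=\max_l|\langle z,b_l\rangle|$. Since $\langle\Omega\theta,b_l\rangle=\theta_l$, its unit sphere is

$$
\Sigma=\{\Omega\theta:\ \max_l|\theta_l|=1\}\subset[-1,1]^n.
$$

**Definition 2.3.** *For an integer $h\ge1$, put*

$$
\nu_h=\inf_\mu\ \sup_{m\ge h}\ \frac{[\langle z,z'\rangle]_{2m}}{\sqrt m}.
$$

*Here $m$ is an integer, $\mu$ ranges over the finitely supported laws on $\Sigma$, and $z,z'$ are independent with law $\mu$.*

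Expectations over such auxiliary variables are denoted by $\mathbf E$.

## 3 Adaptive test procedure $\Delta_t^\star$

Fix $\mathcal S$ and an integer $h$ with $1\le h\le\ln N$, which may depend on $n$. Put $\nu=\nu_h$ and

$$
\bar m=h+\lceil\ln M\rceil,\qquad r_s=\nu^{-\frac{2s}{4s+1}},\qquad
j(s)=\Big\lfloor\frac{2\log_2\nu}{4s+1}\Big\rfloor,\qquad \mathcal J=\{j(s):s\in\mathcal S\}.
$$

For $j=j(s)$ we have

$$
r_s\le2^{-js}\le2^{s^\star}r_s,\qquad 2^{j/2}\le\nu r_s^2\le2^{(j+1)/2}. \tag{3.1}
$$

By Lemma 1 and Assumption 1, uniformly in $s$,

$$
\bar m=N^{o(1)},\qquad \nu=N^{1+o(1)},\qquad 2^{j(s)}\ge N^c,\qquad r_s\le N^{-c}\quad\text{for large }n. \tag{3.2}
$$

Draw independent fair signs $\sigma_i$. Set $X_i=Y_i$ if $\sigma_i=1$ and $X_i=Z_i$ otherwise. Let $\tilde\sigma$ be obtained from $\sigma$ by reversing each sign independently with probability $1/4$. Then $X_i$ has density $\bar f_i=(f_i+g_i)/2$, and $\beta_i(x)=\mathbb E(\tilde\sigma_i\mid X_i=x)$ satisfies

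$$
\beta_i\bar f_i=(f_i-g_i)/4. \tag{3.3}
$$

Let $z$ have the law given by Lemma 2, which depends only on $\Omega$ and $h$. Let $(\zeta_k)_{k\in\mathbb Z}$ be independent standard Gaussian variables, independent of $z$. Write $\zeta(w)=\sum_k\zeta_kw_k$ for $w\in\ell_2(\mathbb Z)$. For $d=2m$ and $W=(W_1,\dots,W_n)\in\ell_2(\mathbb Z)^n$, define

$$
U_m(W)=\sum_{i_1,\dots,i_d\text{ distinct}}\mathbf E\prod_{a=1}^dz_{i_a}\zeta(W_{i_a}). \tag{3.4}
$$

This function is affine in each $W_i$. We apply it to

$$
W_i^j=\tilde\sigma_i\Phi_j(X_i),\qquad \Phi_j(x)=(\phi_{jk}(x))_{k\in\mathbb Z}.
$$

For $m=1$ this gives a quadratic statistic of the kind used in [2].

**Definition 3.1.** *For $t>0$, put $t_{j,m}=(4tm^2\nu2^{j/2})^m$ and*

$$
\Pi_{j,m}=\mathbb P\big(|U_m(W^j)|>t_{j,m}\ \big|\ X,\sigma\big).
$$

*The test is*

$$
\Delta_t^\star=\max\big\{\mathbf 1_{\{\Pi_{j,m}\ge e^{-220m}\}}:\ j\in\mathcal J,\ h\le m\le\bar m\big\}.
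$$

The probability $\Pi_{j,m}$ involves only the sign reversals, so it is a statistic. We do not optimize constants, and we make no claim of computational efficiency.

## 4 Adaptive minimax optimality and price of adaptation

**Theorem 1 (Upper bound).** *There are constants $t$ and $C^\star$ such that, under Assumption 1,*

$$
\mathcal R(\Delta_t^\star;C^\star,\nu_h,\mathcal S)\le2(|\mathcal J|+1)4^{-h}+o(1).
$$

*Proof.* The two errors are bounded in Propositions 4.1 and 4.2. In both proofs, $A,B,G$ are the quantities defined in Lemma 3, and $d=2m$.

**Proposition 4.1.** *For a large enough constant $t$ and large $n$, the first-type error is at most $2|\mathcal J|4^{-h}$.*

*Proof.* Under $\Theta_0$ we have $\mathbb EW_i^j=0$, so $A=B=0$. Lemmas 3 and 4 and (3.2) give

$$
\mathbb EU_m(W^j)^2\le(dG)^d\le(Cd^2\nu2^{j/2})^d.
$$

Hence $\mathbb E\Pi_{j,m}\le(C/t)^{2m}$. For $t=2e^{110}C$, Markov's inequality gives $\mathbb P(\Pi_{j,m}\ge e^{-220m})\le4^{-m}$. We sum over $j$ and $m$. □

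**Proposition 4.2.** *For this $t$ and a large enough constant $C^\star$, the second-type error is at most $2\cdot4^{-h}+o(1)$.*

*Proof.* Take an alternative of smoothness $s$. Put $j=j(s)$, $W=W^j$ and $\rho=\max_l\|\nabla_l\|_2\ge C^\star r_s$. All the estimates below are uniform over alternatives.

*Choice of $m$.* Let $\alpha_l=(\int\nabla_l\phi_{jk})_k$. By (3.3), $\mathbb EW_i=\frac14\sum_l\omega_l(i)\alpha_l$, so $|\mathbb EW_i|\le\rho$. By (3.1), some index $u$ satisfies $|\alpha_u|\ge\rho-R2^{-js}\ge\rho/2$. Therefore

$$
\big(\langle\mathbb EW_i,\alpha_u/|\alpha_u|\rangle\big)_{i\le n}=\lambda v,\qquad\text{with } v\in\Sigma,\ \lambda\ge\rho/8.
$$

Choose the integer $m$ that Lemma 2 associates with $v$, and write $U=U_m$.

Given $z$, the variable $\sum_iz_i\zeta(\mathbb EW_i)$ is centered Gaussian with standard deviation at least $\lambda|\langle z,v\rangle|$. The $L_{2m}$-norm of a standard Gaussian variable is at least $\sqrt{m/e}$. Thus

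$$
A\ge c\,d\nu\rho. \tag{4.1}
$$

Minkowski's inequality, applied given $z$, yields $B\le2d^{3/2}\rho\,[|z|]_d$. By Lemma 2 and (3.2),

$$
B/A\le C\sqrt d\,\bar m^{1/4}\nu^{-1/2}=o(1/d).
$$

*Three second moments.* We apply Lemma 3 to $W$, to $\bar W=\mathbb E(W\mid X)$ and to $\mathbb EW$. The values of $A$ and $B$ are the same in the three cases.

For $W$, Lemma 4 applies with $w\le R$. By (3.1), (3.2) and (4.1), $dG/A^2\le C2^{j/2}/(\nu\rho^2)\le1/2$ when $C^\star$ is large. Hence, for large $n$,

$$
\mathbb EU(W)^2\le2^dA^{2d}. \tag{4.2}
$$

For $\bar W$, we have $w_i=\beta_i^2\bar f_i\le|f_i-g_i|$, so Lemma 4 applies with $w\le\rho$. Then

$$
\frac{dG}{A^2}\le C\,\frac{2^{j/2}\rho+\sqrt{\bar m}}{\nu\rho^2}\le C\big(r_s+\sqrt{\bar m}\,2^{-j/2}\big)=o(1/d).
$$

For $\mathbb EW$, we have $c_i=a_ia_i'$ in Lemma 3, and the Cauchy–Schwarz inequality gives $dG\le B^2$.

It follows that $\mathbb EU(\bar W)^2$ and $U(\mathbb EW)^2$ both equal $A^{2d}(1+o(1))$. Since $U$ is affine in each argument,

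$$
U(\bar W)=\mathbb E(U(W)\mid X),\qquad U(\mathbb EW)=\mathbb EU(\bar W).
$$

By Chebyshev's inequality and (4.2), with probability at least $1-4^{-m}-o(1)$,

$$
|\mathbb E(U(W)\mid X)|\ge A^d/2\qquad\text{and}\qquad\mathbb E(U(W)^2\mid X)\le4^dA^{2d}.
$$

*Amplification.* Fix such an $X$. The Paley–Zygmund inequality gives

$$
\mathbb P\big(|U(W)|\ge A^d/4\mid X\big)\ge4^{-d}/16\ge256^{-m}.
$$

By (3.1) and (4.1), $A^d/4>t_{j,m}$ when $C^\star$ is large. Given $X$, the signs $\sigma_i$ are independent. Apply Lemma 5 to the sets

$$
\mathcal A=\{\sigma:\Pi_{j,m}<e^{-220m}\},\qquad \tilde{\mathcal A}=\{\tilde\sigma:|U(W)|>t_{j,m}\}.
$$

We obtain

$$
e^{-220m}\ge\mathbb P(\sigma\in\mathcal A,\ \tilde\sigma\in\tilde{\mathcal A}\mid X)\ge\big(256^{-m}\,\mathbb P(\sigma\in\mathcal A\mid X)\big)^{31}.
$$

So $\mathbb P(\sigma\in\mathcal A\mid X)\le(256e^{-7})^m\le4^{-m}$. As $m\ge h$, this proves the proposition and Theorem 1. □

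**Theorem 2 (Lower bound).** *For $0<\varepsilon\le1/6$ there is $c_\varepsilon>0$, depending also on $R$ and the basis, such that under Assumption 1 and for large $n$,*

$$
\inf_\Delta\mathcal R(\Delta;c_\varepsilon,\nu_h,\mathcal S)\ge1-\frac12\Big(\frac{e^{\varepsilon h}-1+6\varepsilon}{|\mathcal J|}\Big)^{1/2}.
$$

*Proof.* We use the chi-square method (see [9]). The fixed eigenvector in the prior of [2] is replaced by a random direction.

Let $p$ be the uniform density on $[0,\Lambda]$, where $2/\Lambda\le\min(R,R^2)$. Let $\mathbb P_0$ correspond to $p_l=q_l=p$ for all $l$. For each $j\in\mathcal J$, choose $s_j\in\mathcal S$ with $j(s_j)=j$. Choose also $D_j\ge c2^j$ wavelets $\psi_{jk}$ with disjoint supports in $[0,\Lambda]$.

Draw $z=\Omega\theta$ from the law of Lemma 1(c), and draw independent fair signs $\eta_k$. Put

$$
\chi_j=D_j^{-1/2}\sum_k\eta_k\psi_{jk},\qquad \rho_j=c_\varepsilon r_{s_j},\qquad p_l=p,\qquad q_l=p+\rho_j\theta_l\chi_j.
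$$

We have $\int\chi_j=0$, $\|\chi_j\|_2=1$ and $\|\chi_j\|_\infty\le C$. For large $n$, each $q_l$ is therefore a density bounded by $2/\Lambda$. By (3.1), this parameter belongs to $\Theta_1(c_\varepsilon,\nu,s_j)$ if $c_\varepsilon\le R$.

Let $L_j$ be the likelihood ratio of the resulting mixture with respect to $\mathbb P_0$. With primes denoting an independent draw,

$$
\mathbb E_0L_jL_{j'}=\mathbf E\prod_{i=1}^n\Big(1+\Lambda\rho_j\rho_{j'}z_iz_i'\int\chi_j\chi'_{j'}\Big),
$$

and every factor is nonnegative. For $j\ne j'$ this equals $1$ by orthogonality. For $j=j'$, the inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, together with (3.1), give

$$
\mathbb E_0L_j^2\le\mathbf E\exp\Big(\frac{\Lambda^2\rho_j^4\langle z,z'\rangle^2}{2D_j}\Big)
\le\mathbf E\exp\Big(\frac{Cc_\varepsilon^4\langle z,z'\rangle^2}{\nu^2}\Big).
$$

For small $c_\varepsilon$, this is at most $e^{\varepsilon h}+6\varepsilon$. The average $L$ of the $L_j$ thus satisfies

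$$
\mathbb E_0(L-1)^2\le(e^{\varepsilon h}-1+6\varepsilon)/|\mathcal J|.
$$

Every test has risk at least $1-\frac12\mathbb E_0|L-1|$, and the result follows. □

We now state the main result.

**Theorem 3 (Price of adaptation).** *Let Assumption 1 hold. For known smoothness, $\nu_1$ is an effective size. For $\mathcal S=[s_\star,s^\star]$, an effective size is*

$$
\nu^{\mathrm{ad}}=\min\Big(\nu_1,\ \frac N{\sqrt{\ln\ln N}}\Big).
$$

*More precisely, for this $\mathcal S$ and $h=\lceil\ln\ln N\rceil$, there are constants $c,C$, independent of $M$ and of the weights, such that*

$$
\mathcal R(\Delta_t^\star;C,\nu^{\mathrm{ad}},\mathcal S)\to0,\qquad
\inf_\Delta\mathcal R(\Delta;c,\nu^{\mathrm{ad}},\mathcal S)\to1.
$$

*The price of adaptation is therefore of order $\max\big(1,\ \nu_1\sqrt{\ln\ln N}/N\big)$.*

*Proof.* For a singleton, $|\mathcal J|=1$. Apply Theorem 2 with $h=1$ and $\varepsilon$ small. Apply Theorem 1 with $h$ a large constant, and use $\nu_h\ge\nu_1/\sqrt h$ from Lemma 1.

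For the interval, $|\mathcal J|\asymp\ln N$ by (3.2). With $h=\lceil\ln\ln N\rceil$, both $|\mathcal J|4^{-h}$ and $e^{h/6}/|\mathcal J|$ tend to zero. Theorems 1 and 2 give the two limits with $\nu_h$ in place of $\nu^{\mathrm{ad}}$. The next proposition shows that these two sizes have the same order. □

**Proposition 4.3.** *There is a universal $c>0$ such that, for all weights with $\Gamma$ invertible and all integers $h\ge1$,*

$$
c\min(\nu_1,N/\sqrt h)\le\nu_h\le\min(\nu_1,N/\sqrt h).
$$

*Proof.* The right-hand inequality is in Lemma 1. For the other one, draw $z,z'$ from the law of Lemma 1(c) and put $\lambda=6\nu_h$. Using $kx\le(k^2+x^2)/2$ and $\varepsilon=1/18$, we get

$$
\mathbf Ee^{k\langle z,z'\rangle/\lambda}\le e^{k^2/2}\big(e^{h/18}+1/3\big)\le e^{(k^2+h)/2}.
$$

So Lemma 6 applies in $E$ to $z/\sqrt\lambda$, with $\kappa_0=\lceil\sqrt h\rceil$. It provides a finitely supported law $\pi$ on $\Sigma$ and a vector $y\in E$ with

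$$
|y|^2\le(2\kappa_0+7)\lambda\le66\,\nu_h\sqrt h.
$$

Moreover, when $z,z'$ are independent with law $\pi$, the variable $V=\langle z-y,z'-y\rangle/\lambda$ satisfies $\mathbf Ee^{\ell V}\le e^{14\ell^2}$ for all integers $\ell\ge1$.

All the moments $\mathbf EV^k=\lambda^{-k}|\mathbf E(z-y)^{\otimes k}|^2$ are nonnegative. Hence $\mathbf EV^{2m}\le(2m)!\,\ell^{-2m}e^{14\ell^2}$. The choice $\ell=\lceil\sqrt m\rceil$ gives

$$
[V]_{2m}\le2e^{28}\sqrt m\qquad\text{for every }m\ge1.
$$

If $\nu_h>N/(264\sqrt h)$, there is nothing to prove. Otherwise $\|y\|_\Omega\le|y|/\sqrt N\le1/2$, so $\|z-y\|_\Omega\ge1/2$. Using the law of $(z-y)/\|z-y\|_\Omega$ in Definition 2.3, we obtain $\nu_1\le8e^{28}\lambda=48e^{28}\nu_h$. □

## 5 Examples of mixing-weights

By Theorem 3, adaptation is free, in the sense that its price is bounded, exactly when $N/\nu_1$ is at least of order $\sqrt{\ln\ln N}$. This ratio can be bounded through the geometry of the inverse mixing-weights. Let $\mathcal N(\varepsilon)$ be the largest number of vectors $\sqrt N\,b_l$ whose mutual distances exceed $\varepsilon$.

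**Proposition 5.1.** *For $0<\varepsilon\le1$, with universal constants,*

$$
c\,\varepsilon^3\sqrt{\ln\mathcal N(\varepsilon)}\le\frac N{\nu_1}\le C\Big(\sqrt{\ln(2\mathcal N(\varepsilon))}+\varepsilon^2\sqrt{\ln(2M)}\Big).
$$

*Proof.* Fix a largest packing, of size $k=\mathcal N(\varepsilon)$. Each $\sqrt N\,b_l$ is the sum of a point of the packing and a vector of norm at most $\varepsilon$. Apply Lemma 1(a) to these two families, with a nearly optimal law for $\nu_1$. This gives

$$
1\le C\sqrt{\nu_1/N}\,\big((\ln2k)^{1/4}+\varepsilon(\ln2M)^{1/4}\big),
$$

which is the right-hand inequality.

For the left-hand one, we may assume $k\ge16$, since $\nu_1\le N$. We resample through a Gaussian channel, a standard device (see [6]). Let $u$ be uniform on the packing, let $g$ be an independent standard Gaussian vector of $E$, and put $\tau=\frac12\ln k$. Given $y=\sqrt\tau u+g$, draw $\tilde u$ from the conditional law of $u$.

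The mutual information between $u$ and $y$ is at most $\tau/2$. By Fano's inequality, $u\ne\tilde u$ with probability at least $1/2$. The vector $\tilde g=y-\sqrt\tau\tilde u$ is standard Gaussian, and $u-\tilde u=(\tilde g-g)/\sqrt\tau$. Hence

$$
[\langle u-\tilde u,x\rangle]_{2m}\le2|x|\sqrt{2m/\tau}\qquad(x\in E).
$$

Condition on $u\ne\tilde u$ and put $z=(u-\tilde u)/\|u-\tilde u\|_\Omega$. Since $\|u-\tilde u\|_\Omega\ge|u-\tilde u|^2/(2\sqrt N)$, the normalizing factor is at most $2\sqrt N/\varepsilon^2$, and $|z|\le2\sqrt N/\varepsilon$. Thus $[\langle z,z'\rangle]_{2m}\le CN\varepsilon^{-3}\sqrt{m/\tau}$ for all $m$. □

**Remark 5.1.** *Let Assumption 1 hold. If $M$ is bounded, then $\nu_1\asymp N$ and the price is of order $\sqrt{\ln\ln N}$. This contains the rate of [2]. If $\mathcal N(\varepsilon)\ge(\ln N)^\delta$ for some fixed $\varepsilon,\delta>0$, adaptation is free.*

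In the following examples, $n$ runs through the powers of two and each sample consists of $M$ strata of equal size. The weights in the strata are the rows of a symmetric stochastic matrix $S$, so that $\Gamma=S^2/M$.

**Example 1 (Misclassified labels).** Let $M\ge2$ and $S=\delta I+(1-\delta)\mathbf 1\mathbf 1^\top/M$, with $0<\delta\le1$. Then $K=\delta^2/M$ and $nK\le N\le2nK$. Also $|b_l-b_{l'}|^2=2/(nK)$ for $l\ne l'$, so $\mathcal N(1)=M$. Under Assumption 1,

$$
\nu_1\asymp\frac{nK}{\sqrt{\ln M}},\qquad \nu^{\mathrm{ad}}\asymp\frac{nK}{\sqrt{\ln M+\ln\ln(nK)}}.
$$

The first formula is the analogue of the multichannel rate in [8]. By Lemma 1(b), no weights with the same $n,M,K$ have effective sizes of smaller order.

For the next two examples, index the components and the strata by $x\in\{-1,1\}^k$, so that $M=2^k$. Let $\chi$ range over the characters of this group, that is, the products of subsets of coordinates. Put

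$$
S_{xy}=\frac1M\sum_\chi\lambda_\chi\,\chi(x)\chi(y),
$$

where $\lambda_\chi=1$ for the constant character and $0<\lambda_\chi\le1/M$ otherwise. Then $S$ is stochastic, the eigenvalues of $\Gamma$ are the numbers $\lambda_\chi^2/M$, and

$$
\langle b_x,b_y\rangle=\frac{(\Gamma^{-1})_{xy}}n=\frac1n\sum_\chi\lambda_\chi^{-2}\chi(x)\chi(y). \tag{5.1}
$$

**Example 2 (Same eigenvalues, different prices).** Let $k=2^a-1$ be the largest number of this form not exceeding $\ln\ln n$. Given a set $\mathcal C$ of $k$ nonconstant characters, take $\lambda_\chi=M^{-2}$ on $\mathcal C$ and $\lambda_\chi=M^{-1}$ on the other nonconstant characters.

Neither the spectrum of $\Gamma$ nor the diagonal of $\Gamma^{-1}$ depends on $\mathcal C$. We have $N\sim n/(kM^4)$, so Assumption 1 holds. By (5.1), the characters outside $\mathcal C$ contribute at most $1/(kM)$ to $N|b_x|^2$. We compare two choices of $\mathcal C$.

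1. Let $\mathcal C$ consist of the $k$ coordinates. The Varshamov–Gilbert bound gives $e^{ck}$ points at mutual Hamming distance at least $k/4$. So $\mathcal N(1/2)\ge e^{ck}$ and $\nu_1\asymp N/\sqrt k$. *Adaptation is free.*
2. Let $\mathcal C$ consist of all nonconstant characters of the first $a$ coordinates. Then $N|b_x-b_y|^2$ is at most $4/(kM)$ if $x$ and $y$ agree on these coordinates, and at least $1$ otherwise. So $\mathcal N(\varepsilon)=k+1$ for $2/\sqrt{kM}\le\varepsilon\le1/2$, and $\nu_1\asymp N/\sqrt{\ln k}$. *The price is of order $\sqrt{\ln\ln n/\ln\ln\ln n}$.*

**Example 3 (Free adaptation with bounded packing numbers).** Let $k=\lfloor\sqrt{\ln n}\rfloor$. Take $\lambda_\chi=i^{3/4}M^{-2}$ for the $i$-th coordinate, and $\lambda_\chi=M^{-1}$ for the other nonconstant characters. Since $\sum_i i^{-3/2}<\infty$, (5.1) shows that $N\asymp n/M^4$ and that $\mathcal N(\varepsilon)$ stays bounded for each fixed $\varepsilon$.

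Put $H=\sum_{i\le k}1/i$ and $\theta_x=H^{-1}\sum_{i\le k}\eta_ix_i/i$, with independent fair signs $\eta_i$. Then $\Omega\theta\in\Sigma$, and

$$
\langle\Omega\theta,\Omega\theta'\rangle=\frac n{M^4H^2}\sum_{i\le k}\frac{\eta_i\eta_i'}{\sqrt i}.
$$

Khintchine's inequality gives $\nu_1\le CN(\ln\ln n)^{-3/2}$. By Theorem 3, adaptation is free here too.

## 6 Appendix

**Lemma 1.** *Let $h\ge1$ and $\bar m=h+\lceil\ln M\rceil$.*

*(a) Let $z,z'$ be independent bounded random vectors with the same law. For fixed vectors $u_1,\dots,u_k$ and an integer $m\ge\max(1,\ln k)$,*

$$
\mathbf E\max_l|\langle z,u_l\rangle|\le\sqrt e\,\max_l|u_l|\ [\langle z,z'\rangle]_{2m}^{1/2}.
$$

*(b) We have $\max\big(\nu_1/\sqrt h,\ N/(e\sqrt{\bar m})\big)\le\nu_h\le\min(\nu_1,N/\sqrt h)$.*

*(c) Some finitely supported law on $\Sigma$ satisfies, for $0<\varepsilon\le1/6$,*

$$
\mathbf E\exp\big(\varepsilon\langle z,z'\rangle^2/(4\nu_h^2)\big)\le e^{\varepsilon h}+6\varepsilon.
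$$

*Proof.* (a) By the Cauchy–Schwarz inequality,

$$
\mathbf E\langle z,u\rangle^{2m}=\langle\mathbf Ez^{\otimes2m},u^{\otimes2m}\rangle\le|u|^{2m}\big(\mathbf E\langle z,z'\rangle^{2m}\big)^{1/2}.
$$

Sum over $u=u_l$ and use $k^{1/(2m)}\le\sqrt e$.

(b) The first lower bound follows from the monotonicity of $L_d$-norms. The second is (a) with $u_l=b_l$ and $m=\bar m$. The inequality $\nu_h\le\nu_1$ is immediate. Finally, if $|b_l|^2=1/N$, then $Nb_l\in\Sigma$, and the point mass at $Nb_l$ gives $\nu_h\le N/\sqrt h$.

(c) Choose a law such that $[\langle z,z'\rangle]_{2m}\le2\nu_h\sqrt{\max(m,h)}$ for all $m\ge1$. The expectation is at most

$$
\sum_{m\ge0}\frac{\varepsilon^m\max(m,h)^m}{m!}\le e^{\varepsilon h}+\sum_{m\ge1}(e\varepsilon)^m\le e^{\varepsilon h}+6\varepsilon.\qquad\square
$$

**Lemma 2.** *Let $\nu=\nu_h$. There is a law on $\Sigma$ with at most $M$ atoms such that, for $h\le m\le\bar m$,*

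$$
[\langle z,z'\rangle]_{2m}\le2\nu\sqrt m,\qquad [|z|]_{2m}^2\le4\nu\sqrt{\bar m}.
$$

*Moreover, for every $v\in\Sigma$, some $m$ in this range satisfies $[\langle z,v\rangle]_{2m}\ge\nu\sqrt m/6$.*

*Proof.* For $\lambda>0$ put

$$
Q_\lambda(x)=\sum_{m=h}^{\bar m}\Big(\frac x{\lambda\sqrt m}\Big)^{2m}.
$$

Let $I(\lambda)$ be the minimum of $\mathbf EQ_\lambda(\langle z,z'\rangle)$ over all laws on the compact set $\Sigma$. It is positive by Lemma 1(a). For $a\ge1$ we have $a^{-2\bar m}I(\lambda)\le I(a\lambda)\le a^{-2}I(\lambda)$. So we can fix $\lambda$ with $I(\lambda)=1$. Definition 2.3 gives $I(2\nu)\le\sum_{m=h}^{\bar m}2^{-m}<1$, hence $\lambda\le2\nu$.

Take a minimizing law, and let $l(z)$ be the first index with $|\langle z,b_l\rangle|=1$. Change the sign of $z$ so that $\langle z,b_{l(z)}\rangle=1$, and then replace $z$ by $\mathbf E(z\mid l(z))$. The new vector lies in $\Sigma$ and takes at most $M$ values. Its law is still minimizing, because $Q_\lambda$ is even and convex.

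For this law, $[\langle z,z'\rangle]_{2m}\le\lambda\sqrt m$ when $h\le m\le\bar m$. If its atoms $z^{(l)}$ have masses $\pi_l$, the event $z=z'$ shows that

$$
\sum_l\pi_l^2|z^{(l)}|^{4\bar m}\le(\lambda\sqrt{\bar m})^{2\bar m}.
$$

By the Cauchy–Schwarz inequality, $[|z|]_{2\bar m}^2\le M^{1/(2\bar m)}\lambda\sqrt{\bar m}\le2\lambda\sqrt{\bar m}$. The first two claims follow.

The event $|z|^2\le4\lambda\sqrt{\bar m}$ has probability at least $1/2$. Under the law conditioned on this event, $[\langle z,z'\rangle]_{2m}$ is at most $2\lambda\sqrt m$ for $h\le m\le\bar m$, and at most $4\lambda\sqrt m$ for $m>\bar m$. Hence $\nu\le4\lambda$.

Finally, perturbing the minimizing law towards the point mass at $v$ gives $\mathbf EQ_\lambda(\langle z,v\rangle)\ge1$. So for some $m$, the $m$-th term of this sum is at least $2^{-m}$. For that $m$, $[\langle z,v\rangle]_{2m}\ge\lambda\sqrt{m/2}\ge\nu\sqrt m/6$. □

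**Lemma 3.** *Let $W_1,\dots,W_n$ be independent bounded random vectors of $\ell_2(\mathbb Z)$, and let $d=2m$. Let $(z',\zeta')$ be an independent copy of $(z,\zeta)$. With $\mathbb E$ acting on $W$ only, put*

$$
a_i=z_i\zeta(\mathbb EW_i),\qquad a_i'=z_i'\zeta'(\mathbb EW_i),\qquad c_i=z_iz_i'\,\mathbb E\big(\zeta(W_i)\zeta'(W_i)\big).
$$

*Let $\alpha,\alpha',\gamma$ be the Euclidean norms of these three vectors, and put*

$$
A=\Big[\sum_ia_i\Big]_d,\qquad B=2d[\alpha]_d,\qquad G=\Big[\sum_ic_i\Big]_d+2d[\gamma]_d.
$$

*Then*

$$
\big|\mathbb EU_m(W)^2-A^{2d}\big|\le\big((A+B)^2+dG\big)^d-A^{2d}.
$$

*Proof.* By independence, $\mathbb EU_m(W)^2=\mathbf ED$, where $D$ is $(d!)^2$ times the coefficient of $x^dy^d$ in

$$
\prod_i(1+xa_i+ya_i'+xyc_i)=\exp(xa+ya'+xyc+Q).
$$

This is an identity of formal series, in which $a,a',c$ are the sums of the $a_i,a_i',c_i$ and

$$
Q=\sum_{k\ge2}\frac{(-1)^{k+1}}k\sum_i(xa_i+ya_i'+xyc_i)^k.
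$$

Put $T=x\alpha+y\alpha'+xy\gamma$. For nonnegative integers with $k_1+k_2+k_3\ge2$, we have

$$
\sum_i|a_i|^{k_1}|a_i'|^{k_2}|c_i|^{k_3}\le\alpha^{k_1}\alpha'^{k_2}\gamma^{k_3}.
$$

So the coefficients of $e^Q$ are bounded in absolute value by those of $\exp(\sum_{k\ge1}T^k/k)=\sum_{k\ge0}T^k$. Up to total degree $2d$, these are bounded by the coefficients of $e^{2dT}$.

Put $u=|a|+2d\alpha$, $u'=|a'|+2d\alpha'$ and $g=|c|+2d\gamma$. Up to total degree $2d$, the difference between the product and $e^{xa+ya'}$ is then dominated coefficientwise by $e^{xu+yu'+xyg}-e^{x|a|+y|a'|}$. As $d$ is even,

$$
|D-(aa')^d|\le\sum_{k=0}^d\binom dk^2k!\,(uu')^{d-k}g^k-(aa')^d\le(uu'+dg)^d-(aa')^d.
$$

Now take expectations. We have $\mathbf E(aa')^d=A^{2d}$. Independence and Minkowski's inequality give $[uu'+dg]_d\le(A+B)^2+dG$. □

**Lemma 4.** *In the setting of Section 3, let $j\in\mathcal J$ and $h\le m\le\bar m$. Let $W_i=\xi_i\Phi_j(X_i)$, where the pairs $(\xi_i,X_i)$ are independent and $|\xi_i|\le1$. Put*

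$$
w_i(x)=\mathbb E(\xi_i^2\mid X_i=x)\bar f_i(x),\qquad w=\max_i\|w_i\|_2.
$$

*Then, for large $n$, $G\le Cd\nu\big(2^{j/2}w+\sqrt{\bar m}\big)$.*

*Proof.* For a function $F$, let $H_F$ be the matrix $(\int\phi_{jk}\phi_{jk'}F)_{k,k'}$. Its operator norm is at most $\|F\|_\infty$. By Bessel's inequality,

$$
\|H_F\|_{\mathrm{HS}}^2\le\int F^2\sum_k\phi_{jk}^2\le C2^j\|F\|_2^2.
$$

For a fixed Hilbert–Schmidt matrix $H$, Gaussian concentration gives

$$
[\zeta^\top H\zeta']_d\le\sqrt d\,[|H\zeta'|]_d\le C\big(\sqrt d\,\|H\|_{\mathrm{HS}}+d\,\|H\|_{\mathrm{op}}\big). \tag{6.1}
$$

Now $c_i=z_iz_i'\,\zeta^\top H_{w_i}\zeta'$. So $\sum_ic_i=\zeta^\top H_F\zeta'$ with $F=\sum_iz_iz_i'w_i$. We have $\|F\|_\infty\le R|z||z'|$ and

$$
\mathbf E\|F\|_2^d=\sum_{i_1,\dots,i_d}(\mathbf Ez_{i_1}\cdots z_{i_d})^2\prod_{a=1}^m\int w_{i_{2a-1}}w_{i_{2a}}\le w^d\,\mathbf E\langle z,z'\rangle^d.
$$

By (6.1) and Lemma 2, $[\sum_ic_i]_d$ satisfies the announced bound.

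For $\gamma$, apply Minkowski's inequality and (6.1) given $z,z'$, and use $|z_i'|\le1$. This yields

$$
[\gamma]_d\le Cd\,2^{j/2}w\,[|z|]_d\le Cd\,2^{j/2}w\sqrt\nu\,\bar m^{1/4}.
$$

By (3.2), $d\,\bar m^{1/4}\le\sqrt\nu$ for large $n$, which ends the proof. □

The next lemma is a reverse hypercontractive inequality of the type proved in [12]. We give a direct proof by Marton's sequential coupling.

**Lemma 5.** *Let $\sigma_1,\dots,\sigma_n$ be independent signs with arbitrary laws. Let $\tilde\sigma$ be obtained by reversing each of them independently with probability $1/4$. For all $\mathcal A,\tilde{\mathcal A}\subset\{-1,1\}^n$,*

$$
\mathbb P(\sigma\in\mathcal A,\ \tilde\sigma\in\tilde{\mathcal A})\ge\big(\mathbb P(\sigma\in\mathcal A)\,\mathbb P(\tilde\sigma\in\tilde{\mathcal A})\big)^{31}.
$$

*Proof.* Let $P$ be the joint law and $P_1,P_2$ its marginals. We show that any two laws $Q_1,Q_2$ have a coupling $Q$ whose Kullback–Leibler divergence satisfies

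$$
\mathrm{KL}(Q\|P)\le31\big(\mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2)\big). \tag{6.2}
$$

First let $n=1$. Denote the means of $P_1,Q_1,Q_2$ by $b,x_1,x_2$, so that $P_2$ has mean $b/2$. Put $\delta=x_2-x_1/2$. Draw $\sigma$ from $Q_1$ and reverse it with probability $1/4$. Then overwrite the result by the sign of $\delta$ with probability

$$
\lambda=\frac{|\delta|}{1-\operatorname{sign}(\delta)x_1/2}\le\min(1,2|\delta|).
$$

The result has law $Q_2$. The chi-square divergence of the modified transition from the original one is at most $3\lambda^2\le12\delta^2$. By the Cauchy–Schwarz and Pinsker inequalities,

$$
12\delta^2\le15\big((x_1-b)^2+(x_2-b/2)^2\big)\le30\big(\mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2)\big).
$$

This proves (6.2) for $n=1$. For general $n$, couple the successive conditional laws of $Q_1$ and $Q_2$ in this way and use the chain rule.

We may assume that both sets have positive probability. Take $Q_1=P_1(\cdot\mid\mathcal A)$ and $Q_2=P_2(\cdot\mid\tilde{\mathcal A})$. The coupling is carried by $\mathcal A\times\tilde{\mathcal A}$, so $-\ln P(\mathcal A\times\tilde{\mathcal A})\le\mathrm{KL}(Q\|P)$, and (6.2) gives the result. □

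The last lemma turns a bound on large exponential moments into a bound on all of them, at the cost of a short translation.

**Lemma 6.** *Let $T$ be a finite subset of a nonzero Euclidean space. For a law $\pi$ on $T$, put $F_\pi(k)=\ln\mathbf Ee^{k\langle v,v'\rangle}$, where $v,v'$ are independent with law $\pi$. Let $\kappa_0\ge1$ be an integer, and suppose that some law $\mu$ on $T$ satisfies $F_\mu(k)\le k^2$ for all integers $k\ge\kappa_0$.*

*Then there are a law $\pi$ on $T$ and a vector $y$ with $|y|^2\le2\kappa_0+7$ such that, under $\pi$,*

$$
\ln\mathbf Ee^{\ell\langle v-y,v'-y\rangle}\le14\ell^2\qquad\text{for all integers }\ell\ge1.
$$

*Proof.* Suppose that no such pair exists. For real $x$, say that $\pi$ has *type* $(\kappa,x)$ if

$$
F_\pi(k)\le k^2+kx/2\qquad\text{for all integers }k\ge\kappa.
$$

Let $\bar v_\pi$ be the mean of $\pi$. We prove the following two statements by induction on $\kappa=1,\dots,\kappa_0$, for all laws $\pi$ on $T$ and all real $x$.

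- $(\mathrm A_\kappa)$ If $\pi$ has type $(\kappa,x)$ and is carried by $\{v:\langle v,u\rangle\ge a\}$, with $|u|=1$ and $a\ge0$, then $x\ge a^2+7$.
- $(\mathrm B_\kappa)$ If $\pi$ has type $(\kappa,x)$, then $x\ge4$ and $|\bar v_\pi|^2\le x$.

Since $\mu$ has type $(\kappa_0,0)$, statement $(\mathrm B_{\kappa_0})$ is the desired contradiction.

*Step 1: $(\mathrm A_\kappa)$ implies $(\mathrm B_\kappa)$.* Let $\pi$ have type $(\kappa,x)$. Conditioning $\pi$ on an event of probability $p>0$ gives a law of type $(\kappa,x+4\ln(1/p))$. By $(\mathrm A_\kappa)$,

$$
\pi(\langle v,u\rangle\ge a)\le e^{(x-7-a^2)/4}.
$$

Apply this to $u$ and $-u$. Since $2\le e^{3/4}$,

$$
\pi(\langle v,u\rangle^2\ge b)\le e^{(x-4-b)/4}\qquad(b\ge0).
$$

The value $b=0$ gives $x\ge4$. Bounding the probability also by $1$ and integrating in $b$ gives $\mathbf E\langle v,u\rangle^2\le x$ for every unit vector $u$. Hence $|\bar v_\pi|^2\le x$.

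*Step 2: the statements $(\mathrm B_{\kappa'})$, $1\le\kappa'<\kappa$, imply $(\mathrm A_\kappa)$.* Suppose that $\pi,u,a,x$ violate $(\mathrm A_\kappa)$. Then $\pi$ has type $(\kappa,a^2+7)$. Jensen's inequality gives $\kappa a^2\le F_\pi(\kappa)$, and so $a^2\le2\kappa+7$.

Put $y=au$. On the support of $\pi\otimes\pi$,

$$
\langle v,v'\rangle\ge a^2+\langle v-y,v'-y\rangle. \tag{6.3}
$$

Let $\Psi(\ell)=\ln\mathbf Ee^{\ell\langle v-y,v'-y\rangle}$. By our initial supposition, $\Psi(\ell)>14\ell^2$ for some integer $\ell\ge1$. If $\ell\ge\kappa$, then

$$
\ell a^2+14\ell^2<F_\pi(\ell)\le\ell^2+\ell(a^2+7)/2,
$$

which is impossible. This settles the case $\kappa=1$, and from now on $\ell<\kappa$.

For a vector $g$, put

$$
L_g(v)=\exp\big(\sqrt\ell\,\langle g,v-y\rangle-\ell|v-y|^2/2\big),
$$

and let $\pi_g$ be the law proportional to $L_g\pi$. When $g$ is standard Gaussian, the mean of $L_g(v)L_g(v')$ is $e^{\ell\langle v-y,v'-y\rangle}$. Therefore $e^{-\Psi(\ell)}(\int L_g\,d\pi)^2$ is the density of a law $Q$ for $g$ with respect to the standard Gaussian law. For every function $H$ on $T\times T$,

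$$
\mathbf E_Q\iint H\,d\pi_g\,d\pi_g=e^{-\Psi(\ell)}\iint H\,e^{\ell\langle v-y,v'-y\rangle}\,d\pi\,d\pi. \tag{6.4}
$$

First take $H=\langle v,v'\rangle$. The function $\Psi$ is convex and $\Psi(0)=0$, so (6.3) gives

$$
\mathbf E_Q|\bar v_{\pi_g}|^2\ge a^2+\Psi'(\ell)\ge a^2+\Psi(\ell)/\ell>a^2+14\ell. \tag{6.5}
$$

Next take $H=e^{k\langle v,v'\rangle}$ with $k\ge\kappa-\ell$, and put $x_1=a^2+7+4\ell$. By (6.3) and the type of $\pi$,

$$
\ln\mathbf E_Qe^{F_{\pi_g}(k)}\le F_\pi(k+\ell)-\ell a^2-14\ell^2\le k^2+kx_1/2.
$$

Since $\kappa-\ell\ge1$, the variable

$$
\Xi(g)=\sum_{k\ge\kappa-\ell}2^{-k}\exp\big(F_{\pi_g}(k)-k^2-kx_1/2\big)
$$

satisfies $\mathbf E_Q\Xi\le1$. As $\ln2\le1$ and $\ln\Xi\le\Xi/2$, the law $\pi_g$ has type $(\kappa-\ell,\ x_1+2+\Xi(g))$. By $(\mathrm B_{\kappa-\ell})$,

$$
\mathbf E_Q|\bar v_{\pi_g}|^2\le x_1+3=a^2+10+4\ell\le a^2+14\ell.
$$

This contradicts (6.5) and completes the induction. □
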